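# SPARK: Robust Knockoffs Inference with Spectral Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gao and Lv (2025) justify approximate knockoffs by coupling them with perfect knockoffs so that corresponding columns are close. We ask in which matrix norm such a coupling should be measured. For knockoff statistics computed from a convex program, the answer is the spectral norm. If two design matrices share an independent Gaussian component of variance $\sigma^2$ and differ by $E$, then the laws of the two primal–dual solutions are within Kullback–Leibler divergence $2\|E\|_2^2/\sigma^2$. This holds for every convex loss and penalty in every dimension, and the constant 2 is optimal. We deduce finite-sample bounds on the false discovery rate (FDR) and the $k$-familywise error rate that assume nothing about the response. For Gaussian features with $p=O(n)$ and precision matrix error $\delta$, the FDR is asymptotically controlled once the number of discoveries is much larger than $1+n\delta^2$, and the order $n\delta^2$ is sharp. For marginal correlations the same threshold holds when $p\gg n$, so they can be used with in-sample estimation.

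## 1. Introduction

The model-X knockoffs framework (Barber and Candès, 2015; Candès et al., 2018) selects features with finite-sample FDR control and needs no model for the response. It does need the feature distribution, which in practice is estimated, often from the same sample. Barber, Candès and Samworth (2020) bounded the resulting FDR inflation by an empirical Kullback–Leibler (KL) divergence. Their bound covers every statistic, but it typically calls for an independent training set much larger than the sample.

Fan, Gao and Lv (2025), FGL below, compare realizations instead of distributions. They couple the approximate knockoff matrix $\widehat X\in\mathbb R^{n\times p}$ with a perfect one $\widetilde X$ and require
$$\Delta_n=\max_j n^{-1/2}\|\widehat X_j-\widetilde X_j\|_2$$
to be small. Under weak dependence and signal conditions, they obtain asymptotic FDR control for two statistics. The debiased Lasso allows in-sample estimation in a sparse linear model. The marginal correlation requires $\sqrt n\Delta_n\to0$ with logarithmic factors to spare, which in-sample estimates generally do not achieve.

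This leads to a question that, to our knowledge, has not been raised. *In which norm does closeness of the realizations force the knockoff statistics to be close in distribution?* The choice matters. Take Gaussian features with $p\asymp n$ and a banded precision matrix estimated in sample. The bound of FGL on $\sqrt n\Delta_n$ is then of order $\sqrt{\log p}$, which is too large. The squared Frobenius norm of $\widehat X-\widetilde X$, which governs the KL divergence between the matrices, is typically at least of order $p$. The squared spectral norm is only $O(\log p)$.

We show that a convex program is sensitive only to this last quantity. If $G$ is a standard Gaussian matrix and $O(\cdot)$ is the primal–dual solution of any convex penalized regression, then
$$\mathrm{KL}\big(O(M'+\sigma G)\,\big\|\,O(M+\sigma G)\big)\le 2\|M'-M\|_2^2/\sigma^2. \tag{1}$$
No smoothness, strong convexity, sparsity or restricted eigenvalue condition is needed. In the example above, (1) gives asymptotic FDR control for every such statistic and every response, provided there are many more than $\log p$ discoveries.

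Like that of FGL, our analysis has three layers. Section 2 turns a comparison of rare events into an FDR bound. Section 3 derives this comparison from a spectral coupling and contains the main theorem. Section 4 constructs the couplings and shows that the required number of discoveries is sharp. Section 5 treats the $k$-familywise error rate ($k$-FWER), and Sections 6 and 7 discuss related work and limitations. All proofs are in the Supplement.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and maximum absolute column sum norms of a matrix, and $A_J$ for the columns of $A$ indexed by $J$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. $D_\alpha$ is the Rényi divergence of order $\alpha$, with $D_1=\mathrm{KL}$. We put $L=\log(ep)$. Positive constants $c,C$ may change from line to line.

## 2. Preliminary results on robust knockoffs inference via rare events

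### 2.1 Model setup and approximate knockoffs

Let $(X,y)$ consist of $n$ i.i.d. observations of $p$ features and a response. Let $\mathcal H_0$ index the features that are independent of the response given the other features. A *perfect* knockoff matrix $\widetilde X$ is independent of $y$ given $X$, and exchanging $X_j$ with $\widetilde X_j$ preserves the law of $[X,\widetilde X]$ for each $j$.

A *knockoff statistic* is a map $W=w([X,A],y)\in\mathbb R^p$ such that exchanging $X_j$ with $A_j$ changes the sign of $W_j$ and nothing else. Its values at $A=\widehat X$ and $A=\widetilde X$ are $\widehat W$ and $\widetilde W$. Given $(|\widetilde W_j|)_j$, the signs of the nonzero null $\widetilde W_j$ are independent fair coins (Candès et al., 2018).

The procedure selects the $R$ features with $\widehat W_j\ge T$, where $T\in(0,\infty]$ is any data-dependent threshold satisfying
$$\#\{j:\widehat W_j\le -T\}\le qR,\qquad q\in(0,1). \tag{2}$$
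The knockoff threshold is the smallest nonzero $|\widehat W_j|$ satisfying (2). The knockoff+ threshold also satisfies (2). Let FDP be the fraction of selected features that are null, and set
$$\mathrm{FDR}_a=\mathbb E[\mathrm{FDP}\cdot 1\{R\ge a\}],\qquad a\ge 1.$$
This is the FDR of the procedure that reports nothing unless it makes at least $a$ discoveries. The unmodified procedure has $\mathrm{FDR}\le \mathrm{FDR}_a+\mathbb P(0<R<a)$.

### 2.2 Layer 1 analysis: comparison of knockoff statistics

**Condition 1** (Rare events stay rare). There are perfect knockoff statistics $\widetilde W$, a number $\kappa\ge0$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\epsilon$ such that, for every Borel set $\mathcal B$,
$$\mathbb P(\widehat W\in\mathcal B,\ \mathcal E)\le e^{\kappa}\,\mathbb P(\widetilde W\in\mathcal B)^{1/2}.$$

**Theorem 1.** *Let $\widehat W$ be chosen, in any data-dependent way, from $m$ statistics that satisfy Condition 1 with the same $\kappa$ and $\mathcal E$. Then*
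$$\mathrm{FDR}_a\le\Big(\sqrt q+3\sqrt{\{\kappa+\log(em)\}/a}\Big)^2+\epsilon .$$

Only $\kappa=o(a)$ is needed, so the laws of $\widehat W$ and $\widetilde W$ may be almost singular. The choice among $m$ statistics covers cross-validation over a fixed grid.

## 3. Layer 2 analysis: coupling of knockoff variables in spectral norm

### 3.1 The coupling condition

**Condition 2** (Spectral coupling). There are a perfect knockoff matrix $\widetilde X$, constants $\sigma>0$ and $\Gamma\ge0$, a $\sigma$-field $\mathcal F$, and a standard Gaussian matrix $G$ independent of $\mathcal F$, with the following property. The data $(X,y)$ and two matrices $\widehat M,\widetilde M$ are $\mathcal F$-measurable, and on an event $\mathcal E\in\mathcal F$ with $\mathbb P(\mathcal E^c)\le\epsilon$,
$$\widehat X=\widehat M+\sigma G,\qquad \widetilde X=\widetilde M+\sigma G,\qquad \|\widehat X-\widetilde X\|_2\le\sigma\Gamma. \tag{3}$$

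No noise is added to the procedure. The term $\sigma G$ is part of the noise that a Gaussian knockoff generator already uses. The matrix $\widehat M$ may depend on $(X,y)$ in any way, which accommodates in-sample estimation.

### 3.2 Convex knockoff statistics

Let the loss $\ell$ and the penalty $f$ be closed proper convex functions, and consider the program $\min_b\{\ell(Bb)+f(b)\}$ with design matrix $B$. A *solution* is a pair $(b,\psi)$ with
$$\psi\in\partial\ell(Bb),\qquad -B^T\psi\in\partial f(b). \tag{4}$$
If there are several solutions, we take the one of least Euclidean norm. The *output* is
$$O(B)=(b,\ \psi,\ Bb,\ B^T\psi).$$
A solution exists for every $B$ if, for instance, $\ell$ is finite and bounded below and $f$ is coercive.

We call a knockoff statistic *convex* if it is a Borel function of $y$ and $O([X,A])$. The program may depend measurably on $y$ and must be solvable for almost every $A$.

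Examples are the coefficient differences $|b_j|-|b_{j+p}|$ for the squared, logistic, hinge, quantile or Cox loss, with the Lasso, ridge, elastic net or SLOPE penalty. The marginal correlation statistic
$$W_j=(|X_j^Ty|-|A_j^Ty|)/\|y\|_2 \tag{5}$$
is also convex: take $\ell(u)=\|y-u\|_2^2/2$ and constrain $b$ to be zero, so that $\psi=-y$.

**Theorem 2.** *Fix $\ell$, $f$, $\sigma>0$ and a possibly empty matrix $X_0$ with $n$ rows. Suppose (4) is solvable at $B=[X_0,A]$ for almost every $A\in\mathbb R^{n\times p}$. Let $P_M$ be the law of $O([X_0,M+\sigma G])$.*

*(a) Let $M_t=(1-t)M_0+tM_1$ with $0<t<1$. For all bounded Borel $h_0,h_1\ge0$,*
$$\int h_0^{1-t}h_1^{t}\,dP_{M_t}\le e^{2t(1-t)\|M_1-M_0\|_2^2/\sigma^2}\Big(\int h_0\,dP_{M_0}\Big)^{1-t}\Big(\int h_1\,dP_{M_1}\Big)^{t}. \tag{6}$$

*(b) For all $M,M'$ and $\alpha\ge1$,*
$$D_\alpha(P_{M'}\|P_M)\le2\alpha\|M'-M\|_2^2/\sigma^2 .$$

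*(c) For every pair $M,M'$, some program has $D_1(P_{M'}\|P_M)=\|M'-M\|_2^2/(2\sigma^2)$. Moreover, the dimension-free constant 2 in (b) cannot be lowered, even for $\alpha=1$.*

Parts (b) and (c) answer our question. For every pair of means, the largest KL divergence a convex program can produce lies between $1/2$ and $2$ times $\|M'-M\|_2^2/\sigma^2$. For the matrices themselves the divergence is $\|M'-M\|_F^2/(2\sigma^2)$, which can be larger by a factor of order $\min(n,p)$.

The proof writes the density of the solution as a Gaussian factor times an expected Jacobian. Condition (4) involves $B$ only through two matrix–vector products, so the Gaussian factor sees only a rank-two part of $M'-M$. The Jacobian involves the whole matrix. The key step, Lemma 2, shows that its effect is also bounded by the spectral norm.

**Theorem 3.** *Under Condition 2, every convex knockoff statistic satisfies Condition 1 with $\kappa=2\Gamma^2$ and the same event $\mathcal E$. The total variation distance between the laws of $\widehat W$ and $\widetilde W$ is at most $\Gamma+\epsilon$.*

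### 3.3 Localization when $p\gg n$

The norm in (3) grows with $p$. For statistics that are determined by a few knockoff columns, it suffices to control submatrices.

**Condition 3** (Restricted spectral coupling). Condition 2 holds with the last inequality in (3) replaced by
$$\|\widehat X_J-\widetilde X_J\|_2^2\le\sigma^2(\Gamma^2+\gamma^2|J|)\quad\text{for all }J,$$
where $2\gamma^2L\le1$.

**Theorem 4.** *Assume Condition 3 and consider either of the following statistics.*

*(a) The coefficient difference for $f(b)=\lambda\sum_j|b_j|$ with $\lambda>0$, and a differentiable convex loss that is bounded below. In this case put $k=n$.*

*(b) The statistic $W^{(k)}$ obtained from (5) by setting all but the $k$ entries of largest magnitude to zero, where $k\ge1$.*

*Then Condition 1 holds with $\kappa=3\Gamma^2+Ck\gamma^2L^2$, on an event $\mathcal E_k\subset\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E_k)\le e^{-kL}$. The constant $C$ is absolute.*

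## 4. Layer 3 analysis: construction of spectral couplings

We study the usual generator
$$\widehat X=X(I-r\widehat\Omega)+Z(2rI-r^2\widehat\Omega)^{1/2}. \tag{7}$$
Here $\widehat\Omega$ is any symmetric estimate with $2rI-r^2\widehat\Omega\succeq0$, and $Z$ is standard Gaussian and independent of $(X,y,\widehat\Omega)$. The coupling statements below concern a version of $\widehat X$ with the same conditional law.

**Condition 4.** For fixed $r,c_0>0$, we have $\Omega\succeq c_0I$ and $2rI-r^2\Omega\succeq c_0I$. Moreover, $\mathbb P(\|\widehat\Omega-\Omega\|_2>\delta)\le\epsilon_0$, where $r^2\delta\le c_0/2$.

Its *$\ell_1$ form* has $\|\widehat\Omega-\Omega\|_1$ in place of the smaller $\|\widehat\Omega-\Omega\|_2$. Constants in this section depend only on $r$ and $c_0$.

### 4.1 Gaussian knockoffs

**Proposition 1.** *Let the rows of $X$ be $N(0,\Omega^{-1})$, and put $\epsilon=\epsilon_0+2e^{-n}$. Condition 4 implies Condition 2 with $\Gamma^2=C(n+p)\delta^2$. If $\delta L\le c$, its $\ell_1$ form implies Condition 3 with $\Gamma^2=Cn\delta^2$ and $\gamma^2=C\delta^2L$.*

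**Theorem 5.** *Let the rows of $X$ be $N(0,\Omega^{-1})$, let the response be arbitrary, and assume Condition 4.*

*(a) For every convex knockoff statistic,*
$$\mathrm{FDR}_a\le\Big(\sqrt q+C\sqrt{\{1+(n+p)\delta^2\}/a}\Big)^2+\epsilon_0+2e^{-n}.$$

*(b) Assume the $\ell_1$ form of Condition 4, with $\epsilon_0\to0$ and $\delta^2L^3\to0$. Then $\limsup_n\mathrm{FDR}_{a_n}\le q$ for the marginal correlation statistic if $a_n\gg1+n\delta^2$. The same holds for the statistics of Theorem 4(a) if $a_n\gg1+n\delta^2L^3$.*

If $\Omega$ has at most $\rho$ nonzero entries per column and $\|\Omega\|_1$ is bounded, the standard in-sample rate in both norms is $\delta\asymp\rho\sqrt{L/n}$ (Cai, Liu and Zhou, 2016). Table 1 gives the resulting requirements.

**Table 1.** Asymptotic FDR control holds when, with probability tending to one, the number of discoveries is of larger order than the tabulated quantity.

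| Statistic | Dimension | General $\delta$ | In-sample rate |
|---|---|---|---|
| Any convex statistic | $p=O(n)$ | $1+n\delta^2$ | $\rho^2\log p$ |
| Marginal correlation | $\delta^2L^3\to0$ | $1+n\delta^2$ | $\rho^2\log p$ |
| $\ell_1$-penalized smooth loss | $\delta^2L^3\to0$ | $1+n\delta^2L^3$ | $\rho^2\log^4p$ |

Thus marginal correlations need no external sample once there are enough discoveries. If $p\asymp n$ and a fixed fraction of the features is discovered, consistency of $\widehat\Omega$ in spectral norm suffices for every convex statistic.

### 4.2 Multivariate $t$ features

**Proposition 2.** *Let the rows of $X$ be $t_\nu(0,\Omega^{-1})$ with $\nu\ge C\log n$, and use the misspecified generator (7). Condition 4 implies Condition 2 with*
$$\Gamma^2=C(n+p)(\delta^2+\nu^{-1}\log n),\qquad \epsilon=\epsilon_0+C/n.$$

When $p\asymp n$ and $R\asymp n$, the requirement on the degrees of freedom is $\nu\gg\log n$. By Lemma 2 of FGL, the KL bound of Barber, Candès and Samworth needs $\nu\gg n$ in this regime.

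### 4.3 Necessity of many discoveries

**Proposition 3.** *Let $p=2a$ and let $P$ be any doubly stochastic $a\times a$ matrix. Let the features be $(U,\ \delta PU+U')$ and the response be $a^{-1/2}\sum_jU_j+\varepsilon$, where $U,U'\sim N(0,I_a)$ and $\varepsilon\sim N(0,1)$ are independent. Use (7) with $\widehat\Omega=I$ and $r=1$, so that $\|\widehat\Omega-\Omega\|_1\le\delta+\delta^2$. Suppose*
$$a\to\infty,\qquad a\log a=o(n),\qquad n\delta^2/a\to2\mu^2\in(0,\infty).$$
*Then the statistic (5) with the knockoff threshold at level $q\le1/3$ satisfies $\mathbb P(R\ge a)\to1$ and $\liminf_n\mathrm{FDR}>q$.*

Since $\mu>0$ is arbitrary, no fixed multiple of $n\delta^2$ discoveries is enough.

The example also shows that column errors can rank two problems in the wrong order. If all entries of $P$ equal $1/a$, the columns of $\widehat\Omega-\Omega$ have norm $O(n^{-1/2})$ and FDR control fails. If instead $P=I$ and $1\ll n\delta^2\ll a$, the columns have norm much larger than $n^{-1/2}$, yet Theorem 5 gives $\limsup\mathrm{FDR}_a\le q$.

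## 5. Robust $k$-FWER control

The same comparison gives a finite-sample $k$-FWER guarantee, with no condition on $R$.

**Theorem 6.** *In the setting of Theorem 1, replace (2) by $\#\{j:\widehat W_j\le-T\}\le v$ for a fixed $v\ge0$. If*
$$\sqrt k>\sqrt v+3\sqrt{\kappa+\log(m/q)},$$
*then the probability of at least $k$ false discoveries is at most $q+\epsilon$.*

For fixed $m$ and $q$, one may therefore take $v=(1-o(1))k$ whenever $k\gg1+\kappa$.

## 6. Connection with literature

The idea of coupling approximate and perfect knockoffs is due to FGL. Propositions 1 and 2 modify their constructions by setting aside a common Gaussian component. Their conclusions are asymptotic and use weak dependence and anti-concentration of the statistics. Ours use neither, but they need the common component. Their debiased Lasso result bounds the number of signals from above, while ours bounds the number of discoveries from below.

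Fan, Gao, Lv and Xu (2025) justify the Gaussian generator asymptotically for three particular statistics. They allow non-Gaussian features for which no close coupling exists, a case we do not cover. Huang and Janson (2020) obtain exact control in certain parametric models by changing the generator.

Barber, Candès and Samworth (2020) and Zhang (2026) give finite-sample bounds through conditional odds of null signs, and Zhang also through total variation. Theorem 1 remains informative when a limited number of null signs are predictable. This is consistent with Niu et al. (2024), who show that a single conditional randomization test can fail under in-sample estimation. In our bounds the damage is a fixed number of false discoveries, which matters for one test but not for many discoveries.

Our proofs borrow several tools:

- The supermartingale in Lemma 1 follows Katsevich and Ramdas (2020). Transferring rare events through Rényi divergence is standard in privacy (Mironov, 2017).
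- Obtaining the density of an optimizer from a random linear term is the objective perturbation device of Chaudhuri, Monteleoni and Sarwate (2011). We combine it with the normal map of Robinson (1992).
- Separating a Gaussian factor from an expected determinant is the Kac–Rice method. Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) use it to find exponential rates for empirical risks.
- Identity (9) is a known duality for deformed Ginibre matrices; see Grela (2016).
- The counting step in Theorem 4 is the compression argument of Littlestone and Warmuth (1986).

The convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015) treats similar programs, but it compares optimal values and not laws of solutions. We know of no earlier form of Theorem 2 or of the inequality in Lemma 2.

## 7. Discussions

For convex knockoff statistics, a coupling in spectral norm implies closeness in distribution, with an optimal dimension-free constant. Three limitations remain.

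First, Theorem 2 concerns one convex program. It does not cover the nodewise debiased Lasso, statistics of a whole Lasso path, or nonconvex fits. Second, the knockoffs must have a nondegenerate Gaussian component. Third, Proposition 3 shows that $n\delta^2$ is sharp for marginal correlations, and hence for the convex class. We do not claim that it is sharp for each member of the class, or that the factor $L^3$ in Theorem 5(b) is needed.

---

# Supplement

Section A proves the theorems and propositions. The four lemmas stated there are proved in Section B.

## A. Proofs of Theorems 1–6 and Propositions 1–3

### A.1 Proofs of Theorems 1 and 6

Let $V^{\pm}(t)=\#\{j\in\mathcal H_0:\pm W_j\ge t\}$. For $0<\eta\le1$, put
$$\mathrm{exc}_\eta(W)=\sup_{t>0}\{V^+(t)-(1+\eta)V^-(t)\}.$$

**Lemma 1.** *Perfect knockoff statistics satisfy $\mathbb P(\mathrm{exc}_\eta(\widetilde W)>x)\le e^{-4\eta x/9}$ for $x\ge0$.*

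Condition 1 and a union bound give
$$\mathbb P(\mathrm{exc}_\eta(\widehat W)>x,\ \mathcal E)\le me^{\kappa-2\eta x/9}. \tag{8}$$
We also use an elementary bound. For $u\ge0$ and $s>0$, the choice $\eta=\min\{1,\sqrt{9s/(2u)}\}$ gives
$$(1+\eta)u+\frac{9s}{2\eta}\le(\sqrt u+3\sqrt s)^2 .$$

For Theorem 1, put $s=\kappa+\log(em)$. Integrating the smaller of 1 and the bound (8) yields $\mathbb E[\mathrm{exc}_\eta(\widehat W)1_{\mathcal E}]\le9s/(2\eta)$. By (2), on $\{R\ge a\}$ we have $\mathrm{FDP}\le(1+\eta)q+\mathrm{exc}_\eta(\widehat W)/a$. Take expectations and apply the elementary bound to $q$ and $s/a$.

For Theorem 6, put $s=\kappa+\log(m/q)$. The number of false discoveries is at most $(1+\eta)v+\mathrm{exc}_\eta(\widehat W)$. By (8), it exceeds $(1+\eta)v+9s/(2\eta)$ with probability at most $q+\epsilon$. Apply the elementary bound to $v$ and $s$. ∎

### A.2 Proof of Theorem 2(a) and (b)

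Let $\mathcal L(c)$ be the class of functions $g:\mathbb R\to[0,\infty)$ such that
$$g((1-t)\theta_0+t\theta_1)\le e^{ct(1-t)(\theta_1-\theta_0)^2/2}\,g(\theta_0)^{1-t}g(\theta_1)^t$$
for all $\theta_0,\theta_1$ and $0<t<1$. It contains every positive smooth $g$ with $(\log g)''\ge-c$. It is closed under pointwise limits and, by Hölder's inequality, under nonnegative linear combinations. A product of members of $\mathcal L(c)$ and $\mathcal L(c')$ lies in $\mathcal L(c+c')$.

**Lemma 2.** *For a $k\times k$ matrix $A_0$ and a standard Gaussian $k\times k$ matrix $G_k$,*
$$\mathbb E\det(A_0+G_k)^2=\int_0^\infty e^{-x}\det(xI+A_0^TA_0)\,dx. \tag{9}$$
*For all $U_1\in\mathbb R^{k\times n}$, $U_2\in\mathbb R^{p\times k}$ and $E\in\mathbb R^{n\times p}$, the function*
$$\theta\mapsto\mathbb E\det\{A_0+U_1(G+\theta E)U_2\}^2$$
*lies in $\mathcal L(2\|E\|_2^2)$.*

Put $E=(M_1-M_0)/\sigma$. Let $\mathbb E_\theta$ denote expectation when $B=[X_0,\ M_0+\sigma(G+\theta E)]$.

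*Step 1: regularization.* For $z=(b,\psi)$, let $\Phi(z)=f(b)+\ell^*(\psi)$, where $\ell^*$ is the convex conjugate. Let $K_Bz=(B^T\psi,-Bb)$. Then (4) reads $0\in(\partial\Phi+K_B)z$, and the output can be identified with $(z,K_Bz)$.

Since $K_B$ is skew-symmetric, $\partial\Phi+K_B$ is maximal monotone. Hence, for $0<\tau<1$, the inverse $(\partial\Phi+K_B+\tau I)^{-1}$ is everywhere defined and $\tau^{-1}$-Lipschitz. As $\tau\downarrow0$, its value at $0$ converges to the least-norm solution whenever a solution exists (Bauschke and Combettes, 2017, Chapter 23).

Let $\zeta$ be an independent standard Gaussian vector, and set
$$z_\tau=(\partial\Phi+K_B+\tau I)^{-1}(\tau^2\zeta),\qquad O_\tau=(z_\tau,K_Bz_\tau).$$
Then $O_\tau\to O(B)$ almost surely. It is enough to prove (6) for $O_\tau$. Indeed, (6) then passes to the limit for bounded continuous $h_0,h_1$. It extends to bounded Borel functions by bounded almost everywhere approximation under $P_{M_0}+P_{M_t}+P_{M_1}$.

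*Step 2: change of variables.* Let $\pi$ be the proximal map of $\Phi$, and define
$$F_B(w)=w-\pi(w)+(\tau I+K_B)\pi(w).$$
Recall that $\pi(w)=z$ if and only if $w-z\in\partial\Phi(z)$. So $F_B(w)=\xi$ if and only if
$$w=z+\xi-(\tau I+K_B)z,\qquad z=(\partial\Phi+K_B+\tau I)^{-1}\xi,$$
and in that case $\pi(w)=z$. Thus $F_B$ is a bi-Lipschitz bijection.

The map $\pi$ is the 1-Lipschitz gradient of a convex function and acts separately on the two blocks. At almost every $w$, its derivative $D$ is therefore symmetric and block diagonal, with $0\preceq D\preceq I$. Put $N=I-(1-\tau)D\succ0$ and $H=(DN^{-1})^{1/2}=\mathrm{diag}(H_1,H_2)$. Neither depends on $B$. Using the Cauchy–Binet formula in the last step,
$$\det\nabla F_B(w)=\det(N+K_BD)=\det N\,\det(I+HK_BH)=\det N\sum_{|I|=|J|}\det\{(H_2BH_1)_{I,J}\}^2. \tag{10}$$
Let $\varphi$ be the density of $\tau^2\zeta$. The change of variables formula and Tonelli's theorem give, for $h\ge0$,
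$$\mathbb E_\theta h(O_\tau)=\int\mathbb E_\theta\Big[h\big(\pi(w),K_B\pi(w)\big)\,\varphi(F_B(w))\,\det\nabla F_B(w)\Big]dw. \tag{11}$$

*Step 3: splitting the Gaussian matrix.* Fix $w$, write $\pi(w)=(b,\psi)$, and let $b'$ be the last $p$ coordinates of $b$. Let $Q_1$ and $Q_2$ be the orthogonal projectors onto $\psi^\perp$ and $(b')^\perp$. The map $\Pi Y=Y-Q_1YQ_2$ is an orthogonal projection on $\mathbb R^{n\times p}$. Since $I-Q_1$ and $I-Q_2$ have rank at most one,
$$\|\Pi E\|_F^2=\|(I-Q_1)E\|_F^2+\|Q_1E(I-Q_2)\|_F^2\le2\|E\|_2^2. \tag{12}$$

The vectors $K_B\pi(w)$ and $F_B(w)$ depend on $G+\theta E$ only through $\Pi(G+\theta E)$. Also, $\Pi G$ is independent of $Q_1GQ_2$. Remove the shift $\theta\Pi E$ by its Gaussian likelihood ratio and integrate out $Q_1GQ_2$. Then (11) becomes
$$\mathbb E_\theta h(O_\tau)=\int h(o_\omega)\,\rho_\omega(\theta)\,\nu(d\omega),\qquad \rho_\omega(\theta)=e^{\theta\langle\Pi G,\Pi E\rangle-\theta^2\|\Pi E\|_F^2/2}\,\mathcal J_\omega(\theta). \tag{13}$$
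Here $\omega=(w,G)$ and $B_\omega=[X_0,M_0+\sigma\Pi G]$, and
$$o_\omega=(\pi(w),K_{B_\omega}\pi(w)),\qquad \nu(d\omega)=\varphi(F_{B_\omega}(w))\,dw\,\mathbb P(dG).$$
Neither $o_\omega$ nor $\nu$ depends on $\theta$. The factor $\mathcal J_\omega(\theta)$ is the expectation of (10) at
$$B=B_\omega+[0,\ \sigma Q_1(G'+\theta E)Q_2]$$
over an independent copy $G'$ of $G$.

Each minor in (10) now has the form in Lemma 2, so $\mathcal J_\omega\in\mathcal L(2\|E\|_2^2)$. By (12), $\rho_\omega\in\mathcal L(4\|E\|_2^2)$. In particular,
$$\rho_\omega(t)\le e^{2t(1-t)\|E\|_2^2}\rho_\omega(0)^{1-t}\rho_\omega(1)^t.$$
Hölder's inequality in (13) proves (6).

*Step 4: divergences.* For $\alpha>1$, apply (6) with
$$t=1/\alpha,\qquad M_0=M,\qquad M_1=M+\alpha(M'-M),\qquad h_0=h^{\alpha/(\alpha-1)},\qquad h_1=1.$$
This gives
$$\int h\,dP_{M'}\le e^{2(\alpha-1)\|M'-M\|_2^2/\sigma^2}\,\|h\|_{L^{\alpha/(\alpha-1)}(P_M)}.$$
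By duality, the exponential factor bounds $\|dP_{M'}/dP_M\|_{L^\alpha(P_M)}$. This is (b) for $\alpha>1$. The case $\alpha=1$ follows from $D_1\le D_\alpha$ by letting $\alpha\downarrow1$. ∎

### A.3 Proof of Theorem 2(c)

For the first claim, constrain $b=0$ and let $\ell(u)=v^Tu$, where $v$ is a top left singular vector of $M'-M$. The random part of the output is $(M+\sigma G)^Tv$, which has the stated divergence.

For the second claim, take $p=n$, $\sigma=1$, no $X_0$, and $A=uI+G$. For $\xi=(\xi_1,\xi_2)\in\mathbb R^{2n}$, let $f(b)=-\xi_1^Tb$, and let $\ell$ be zero at $-\xi_2$ and infinite elsewhere. Then (4) reads $K_Az=\xi$, which is uniquely solvable for invertible $A$.

Draw $\xi$ from the standard Gaussian density $\varphi$, and let $\bar P_u$ be the joint law of $(z,\xi)$. Suppose (b) held for $\alpha=1$ with a constant $c_*$ in place of 2. The chain rule would then give, for $\theta>0$,
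$$D_1(\bar P_u\|\bar P_{u+\theta})+D_1(\bar P_u\|\bar P_{u-\theta})\le2c_*\theta^2. \tag{14}$$
We bound the left side from below at $u=\mu\sqrt n$, with $\mu>1$ fixed.

*The density.* A linear change of variables gives
$$\int h\,d\bar P_u=\int\mathbb E[h(z,K_Az)\,\varphi(K_Az)\det(A)^2]\,dz.$$
Define $Q_1,Q_2,\Pi$ from $z=(b,\psi)$ as in Step 3. Given $z$, the quantities $K_Az$ and $Y=\Pi A$ determine each other. So, relative to a measure that does not depend on $u$, the density of $\bar P_u$ is
$$\rho(u)=e^{u\langle Y,\Pi I\rangle-u^2\|\Pi I\|_F^2/2}\mathcal J(u),\qquad \mathcal J(u)=\mathbb E\det\{Y+Q_1(uI+G')Q_2\}^2 .$$
Here $\|\Pi I\|_F^2=n-\mathrm{tr}(Q_1Q_2)=2-\chi^2$, where $\chi$ is the cosine of the angle between $b$ and $\psi$.

*The determinant.* Let the columns of $V_1$ and $V_2$ be orthonormal bases of $\psi^\perp$ and $b^\perp$. The number $y_0=\psi^TYb/(\|\psi\|_2\|b\|_2)$ is almost surely nonzero, because $\psi^TYb=\xi_1^Tb$. Taking a Schur complement gives
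$$\mathcal J(u)=y_0^2\,\mathbb E\det(uV_1^TV_2+Y_1+G_{n-1})^2,$$
where $Y_1$ has rank at most one and does not depend on $u$.

The matrix $V_1^TV_2$ differs from an orthogonal matrix by rank at most one. By Weyl's inequalities, all singular values of $uV_1^TV_2+Y_1$ equal $u$, except possibly the two largest and the two smallest. Call these four $s_i(u)$. Each is 1-Lipschitz in $u$. By (9),
$$\mathcal J(u)=y_0^2\int_0^\infty e^{-x}(x+u^2)^{n-5}\prod_{i=1}^4\{x+s_i(u)^2\}\,dx .$$
If $u^2\ge\mu n$, then $1\le(1+x/u^2)^{n-5}\le e^{x/\mu}$. Also $\min(1,x)\le(x+s^2)/(1+s^2)\le\max(1,x)$. Hence, in this range of $u$, $\mathcal J(u)$ is within a factor depending only on $\mu$ of
$$y_0^2\,u^{2(n-5)}\prod_{i=1}^4\{1+s_i(u)^2\}.$$
Since $1+(s+\theta)^2\le(1+\theta)^2(1+s^2)$, for $u=\mu\sqrt n$, fixed $\theta$ and large $n$ we get
$$\frac{\mathcal J(u+\theta)\mathcal J(u-\theta)}{\mathcal J(u)^2}\le C_\mu(1+\theta)^{16}(1-\theta^2/u^2)^{2(n-5)}.$$
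The left side of (14) is the $\bar P_u$-mean of $-\log\{\rho(u+\theta)\rho(u-\theta)/\rho(u)^2\}$. It is therefore at least
$$\theta^2\Big\{2-\mathbb E\chi^2+\frac{2(n-5)}{\mu^2n}\Big\}-16\log(1+\theta)-\log C_\mu. \tag{15}$$

*The angle.* We have $\psi=A^{-T}\xi_1$, and $\xi_1$ is independent of $(A,b)$. Hence
$$|\chi|\le\|A\|_2\|A^{-1}\|_2\,|N|/\|\xi_1\|_2$$
for a standard normal variable $N$. Bai and Yin (1986) proved that $\limsup_n\|(G/\sqrt n)^j\|_2\le j+1$ almost surely, for each fixed $j$. Choose $j$ with $(j+1)\mu^{-j}<1/2$. With $S=-G/u$, the identity
$$uA^{-1}=(I-S^j)^{-1}\sum_{0\le i<j}S^i$$
shows that $\|A\|_2\|A^{-1}\|_2=O_P(1)$. As $|\chi|\le1$, it follows that $\mathbb E\chi^2\to0$.

Let $n\to\infty$ and then $\theta\to\infty$ in (14) and (15). This gives $c_*\ge1+\mu^{-2}$. Letting $\mu\downarrow1$ gives $c_*\ge2$. ∎

### A.4 Proof of Theorem 3

Condition on $\mathcal F$ and work on $\mathcal E$. Apply (6) with $X_0=X$, $M_0=\widetilde M$, $M_1=2\widehat M-\widetilde M$, $t=1/2$ and $h_1=1$. This gives
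$$\mathbb P(\widehat W\in\mathcal B\mid\mathcal F)\le e^{2\Gamma^2}\,\mathbb P(\widetilde W\in\mathcal B\mid\mathcal F)^{1/2}.$$
Integrate over $\mathcal E$ and use Jensen's inequality to obtain Condition 1. By Theorem 2(b) and Pinsker's inequality, the conditional total variation distance is at most $\Gamma$ on $\mathcal E$. This proves the second claim. ∎

### A.5 Proof of Theorem 4

**Lemma 3.** *Let $N\sim N(0,1)$, let $I\subset\mathbb R$ be Borel, and put $g(s)=\mathbb P(N+s\in I)$. Then $g(0)^2\le e^{s^2}g(s)g(-s)$. If $L\ge1$ and $s^2L\le1$, then also*
$$g(0)^2\le\exp\big[Cs^2\{L(1-g(0))+e^{-L}\}\big]\,g(s)g(-s).$$

Condition on $\mathcal F$ and work on $\mathcal E$. For $\theta\in\{0,1,2\}$, let $\mathbb P_\theta$ be the law of $A=\widetilde M+\theta(\widehat M-\widetilde M)+\sigma G$. These laws have independent columns and the same null sets. Let $O_S$ be the output of the program with design $[X,A_S]$, and let $\psi_S$ be its dual vector.

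*Step 1: compression.* We claim that there is a random set $\mathcal S$, with $|\mathcal S|\le k$ almost surely, such that up to null sets
$$\{\mathcal S=S\}=\{O_S\in\mathcal A_S\}\cap\bigcap_{j\notin S}\{A_j^T\psi_S\in I_j(O_S)\} \tag{16}$$
for suitable Borel sets $\mathcal A_S$ and $I_j(\cdot)$. On this event the statistic is a function $W_S(O_S)$.

In case (a), the solutions of (4) are saddle points, so they form a product set. Hence $\psi=\nabla\ell(Bb)$ is unique. Let $\mathcal S=\{j:|A_j^T\psi|=\lambda\}$. Almost surely no $n+1$ columns of $A$, with any signs, lie in one affine hyperplane. Thus $|\mathcal S|\le n$.

If $\mathcal S=S$, every solution vanishes on the knockoff columns outside $S$, and so solves the restricted program. Conversely, if $|A_j^T\psi_S|<\lambda$ for all $j\notin S$, every restricted solution extends by zeros to a full solution. So (16) holds with
$$\mathcal A_S=\{|A_j^T\psi_S|=\lambda\text{ for all }j\in S\},\qquad I_j=(-\lambda,\lambda),$$
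and on this event the two least-norm solutions agree.

In case (b), we may assume $y\ne0$, so that there are almost surely no ties. Let $\mathcal S$ index the $\min(k,p)$ largest $|W_j|$, and let $\mathcal A_S$ require only that $S$ has this size. As $\psi_S=-y$, the output $O_S$ determines $(W_i)_{i\in S}$. The requirement $|W_j|<\min_{i\in S}|W_i|$ has the form $A_j^T\psi_S\in I_j(O_S)$.

*Step 2: the remaining columns.* For a fixed value $o$ of $O_S$ with dual vector $\psi$, let $g_{j,\theta}(o)=\mathbb P_\theta(A_j^T\psi\in I_j(o))$. By independence,
$$\mathbb P_\theta(\mathcal S=S,\ W\in\mathcal B)=\mathbb E_\theta h_{S,\theta}(O_S),\qquad h_{S,\theta}(o)=1\{o\in\mathcal A_S,\ W_S(o)\in\mathcal B\}\prod_{j\notin S}g_{j,\theta}(o).$$
Call $o$ *good* if $\sum_{j\notin S}\{1-g_{j,1}(o)\}\le2kL$. Otherwise $\prod_{j\notin S} g_{j,1}(o)\le e^{-2kL}$. There are at most $(p+1)^k\le e^{kL}$ possible sets $S$. Hence $O_{\mathcal S}$ is good with $\mathbb P_1$-probability at least $1-e^{-kL}$. Let $\mathcal E_k$ be the part of $\mathcal E$ on which this holds for $A=\widehat X$.

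Let $s_j=(\widehat M_j-\widetilde M_j)^T\psi/(\sigma\|\psi\|_2)$, with $s_j=0$ if $\psi=0$. For $J=\{j:s_j^2>2\gamma^2\}$, Condition 3 gives
$$\sum_{j\in J}s_j^2\le\Gamma^2+\gamma^2|J|\le\Gamma^2+\tfrac12\sum_{j\in J}s_j^2,$$
so $\sum_{j\in J}s_j^2\le2\Gamma^2$. Apply the first bound of Lemma 3 for $j\in J$ and the second for $j\notin J$. For good $o$ this yields
$$h_{S,1}(o)\le e^{\Gamma^2+Ck\gamma^2L^2}\{h_{S,0}(o)\,h_{S,2}(o)\}^{1/2}.$$

*Step 3: summation.* Apply (6) with $t=1/2$ to each restricted program. By Condition 3, the exponential factor is at most $e^{2(\Gamma^2+k\gamma^2)}$. With $\kappa=3\Gamma^2+Ck\gamma^2L^2$, we obtain
$$\mathbb P_1(W\in\mathcal B,\ O_{\mathcal S}\text{ good})\le e^\kappa\sum_S\{\mathbb P_0(\mathcal S=S,\ W\in\mathcal B)\,\mathbb P_2(\mathcal S=S)\}^{1/2}\le e^\kappa\,\mathbb P_0(W\in\mathcal B)^{1/2}.$$
The last step is the Cauchy–Schwarz inequality. Integrate over $\mathcal E$ and use Jensen's inequality. ∎

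### A.6 Proofs of Propositions 1 and 2

**Lemma 4.** *Let $Y\in\mathbb R^{n\times p}$ have independent centered Gaussian rows with covariance matrices $\preceq I$. With probability at least $1-e^{-n}$, for all nonempty $J$,*
$$\|Y_J\|_2^2\le C\{n+|J|\log(ep/|J|)\}.$$

Write the rows of $X$ as $x_i=\varsigma_i\eta_i$, where $\eta_i\sim N(0,\Omega^{-1})$ is independent of $\varsigma_i$. In the Gaussian case $\varsigma_i=1$. In the $t$ case $\nu/\varsigma_i^2\sim\chi^2_\nu$, and we draw $\varsigma$ from its conditional law given $X$, independently of everything else.

Put $\Lambda=2rI-r^2\Omega$ and $\widehat\Lambda=2rI-r^2\widehat\Omega$. Conditionally independent rows with laws $N((I-r\Omega)x_i,\ \varsigma_i^2\Lambda)$ form a perfect knockoff matrix (FGL, Sections 4.1 and 4.2).

Let $\sigma^2=c_0/4$. Let $\delta'=0$ in the Gaussian case and $\delta'=8\sqrt{\nu^{-1}\log n}\le1/2$ in the $t$ case. Define
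$$\mathcal E_0=\{\|\widehat\Omega-\Omega\|_2\le\delta\}\cap\{\max_i|\varsigma_i^2-1|\le\delta'\}.$$
In the $t$ case the second event fails with probability at most $2/n$, since $\mathbb P(|\chi^2_\nu/\nu-1|>x)\le2e^{-\nu x^2/8}$ for $0<x<1$.

On $\mathcal E_0$, both $\widehat\Lambda$ and $\varsigma_i^2\Lambda$ dominate $2\sigma^2I$. Take fresh independent standard Gaussian matrices $Z$ and $G$, and let $\mathcal F$ be generated by $(X,y,\widehat\Omega,\varsigma,Z)$. On $\mathcal E_0$, define the rows of $\widehat M$ and $\widetilde M$ by
$$\widehat m_i=(I-r\widehat\Omega)x_i+(\widehat\Lambda-\sigma^2I)^{1/2}z_i,\qquad \widetilde m_i=(I-r\Omega)x_i+(\varsigma_i^2\Lambda-\sigma^2I)^{1/2}z_i,$$
and add $\sigma G$ to both matrices. Off $\mathcal E_0$, draw $\widehat X$ and $\widetilde X$ directly. In both cases they have the required laws given $(X,y,\widehat\Omega,\varsigma)$.

For symmetric $S_1,S_2\succeq\sigma^2I$, one has $\|S_1^{1/2}-S_2^{1/2}\|_2\le\|S_1-S_2\|_2/(2\sigma)$. So on $\mathcal E_0$,
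$$\widehat X-\widetilde X=-rX\Delta+Y,\qquad \Delta=\widehat\Omega-\Omega,$$
where the rows of $Y$ are conditionally independent centered Gaussians with covariances $\preceq C(\delta+\delta')^2I$. Apply Lemma 4 conditionally to $Y$, and to $X$ given $\varsigma$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which both bounds hold. Taking $J=\{1,\dots,p\}$ gives
$$\|\widehat X-\widetilde X\|_2^2\le C(n+p)(\delta+\delta')^2.$$
This proves the claims about Condition 2.

For Condition 3, use the event $\|\Delta\|_1\le\delta$ in the definition of $\mathcal E_0$. For a unit vector $v$, put $u=X^Tv$. By the Cauchy–Schwarz inequality and the symmetry of $\Delta$,
$$\sum_{j\in J}(\Delta u)_j^2\le\delta^2\sum_ic_iu_i^2,\qquad c_i=\delta^{-1}\sum_{j\in J}|\Delta_{ji}|.$$
Here $0\le c_i\le1$ and $\sum_ic_i\le|J|$. Therefore
$$\|(X\Delta)_J\|_2\le\delta\max_{|J'|=|J|}\|X_{J'}\|_2,$$
however $\Delta$ depends on $X$. On $\mathcal E$ we obtain $\|\widehat X_J-\widetilde X_J\|_2^2\le C\delta^2(n+|J|L)$ for all $J$. Finally, $2\gamma^2L\le1$ holds when $\delta L\le c$. ∎

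### A.7 Proof of Theorem 5

Part (a) follows from Proposition 1 and Theorems 3 and 1. The second claim of (b) follows from Proposition 1 and Theorems 4(a) and 1.

For marginal correlations, fix $0<\eta\le1$. We may take $a_n$ to be an integer, and we put $k_i=2^{i+2}a_n$ for $i\ge0$. If $2^ia_n\le R<2^{i+1}a_n$, then by (2) fewer than $k_i$ statistics have magnitude at least $T$. So $\widehat W$ and $\widehat W^{(k_i)}$ have the same counts at $T$. If in addition $\mathrm{FDP}>(1+\eta)q+\eta$, then $\mathrm{exc}_\eta(\widehat W^{(k_i)})>\eta k_i/4$.

The truncation $W^{(k_i)}$ is itself a knockoff statistic. By Proposition 1, Theorem 4(b) and (8),
$$\mathbb P\{\mathrm{FDP}>(1+\eta)q+\eta,\ R\ge a_n\}\le\epsilon+\sum_{i\ge0}\Big[e^{-k_iL}+\exp\{C\delta^2(n+k_iL^3)-\eta^2k_i/18\}\Big].$$
The right side tends to zero, because $a_n\gg1+n\delta^2$ and $\delta^2L^3\to0$. Now let $\eta\downarrow0$. ∎

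### A.8 Proof of Proposition 3

The precision matrix is
$$\Omega=\begin{pmatrix}I+\delta^2P^TP&-\delta P^T\\-\delta P&I\end{pmatrix},$$
which gives the stated error bound. The approximate knockoff matrix is standard Gaussian and independent of the data.

Let $v=y/\|y\|_2$. Given $y$, the inner products of the signal columns with $v$ equal $\|y\|_2/(2\sqrt a)+g_j$, where $g$ is centered Gaussian with covariance $\preceq I$. We have $\|y\|_2^2/(2n)\to1$ in probability and $\max_j|g_j|=O_P(\sqrt{\log a})$. Since $a\log a=o(n)$, the smallest signal statistic diverges in probability.

Moreover $\delta\sqrt{\log a}\to0$, and $P$ is stochastic. So the null statistics are, uniformly in $j$,
$$\widehat W_j=|\mu+N_j|-|N_j'|+o_P(1),$$
with independent standard normals $N_j,N_j'$.

Let $F^\pm(t)=\mathbb P\{\pm(|\mu+N|-|N'|)\ge t\}$. These functions are continuous. They satisfy $F^+(t)>F^-(t)>0$ for $t\ge0$, because $|\mu+N|$ is strictly stochastically larger than $|N|$. By the Glivenko–Cantelli theorem, $V^\pm(t)/a\to F^\pm(t)$ uniformly in probability.

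Choose $t_0$ with $F^-(t_0)<q$. With probability tending to one, $T\le t_0+1$ and all signals are selected, so $R=a+V^+(T)$. There are two cases.

- If $T$ is the smallest magnitude, then $\mathrm{FDP}=F^+(0)/\{1+F^+(0)\}+o_P(1)$. This limit exceeds $1/3$, since $F^+(0)>1/2$.
- Otherwise the next smaller magnitude violates (2), so $V^-(T)+1>qR$. Then
$$\mathrm{FDP}\ge q\min_{0\le t\le t_0+1}\frac{F^+(t)}{F^-(t)}-o_P(1).$$

Both lower bounds exceed $q$ by a fixed amount. ∎

## B. Proofs of the key lemmas

### B.1 Proof of Lemma 1

Condition on the magnitudes and list the nonzero null statistics by decreasing magnitude. Then $\mathrm{exc}_\eta(\widetilde W)$ is at most the maximum of a random walk whose steps $\xi$ equal $1$ or $-(1+\eta)$ with equal probability. For $u=4\eta/9$,
$$\mathbb Ee^{u\xi}=e^{-u\eta/2}\cosh\{u(2+\eta)/2\}\le e^{-u\eta/2+9u^2/8}=1.$$
The maximal inequality for nonnegative supermartingales gives the claim. ∎

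### B.2 Proof of Lemma 2

*The identity.* Expand
$$\det(A_0+G_k)=\sum_{|I|=|J|}\pm\det\{(A_0)_{I,J}\}\,\det\{(G_k)_{I^c,J^c}\}.$$
Distinct minors of $G_k$ share no monomial, so they are orthogonal in $L^2$. A minor of order $j$ has second moment $j!$. The second moment of the sum is therefore $\sum_{|I|=|J|}(k-|I|)!\det\{(A_0)_{I,J}\}^2$. By the Cauchy–Binet formula,
$$\det(xI+A_0^TA_0)=\sum_{|I|=|J|}x^{k-|I|}\det\{(A_0)_{I,J}\}^2.$$
Integrating against $e^{-x}$ proves (9).

*The square case.* Suppose $n=p=k$ and $U_1=U_2=I$. Put $A_\theta=A_0+\theta E$ and
$$D(x,\theta)=\det(xI+A_\theta^TA_\theta),\qquad \mathcal J(\theta)=\int_0^\infty e^{-x}D(x,\theta)\,dx>0.$$
For $x>0$ we have $D=\det N$, where
$$N=\begin{pmatrix}\sqrt xI&A_\theta^T\\-A_\theta&\sqrt xI\end{pmatrix},\qquad N^TN=\mathrm{diag}(xI+A_\theta^TA_\theta,\ xI+A_\theta A_\theta^T).$$
Hence $\|N^{-1}\|_F^2=2\,\mathrm{tr}\{(xI+A_\theta^TA_\theta)^{-1}\}=2\,\partial_xD/D$. The matrix $N$ is affine in $\theta$, and $\|\partial_\theta N\|_2=\|E\|_2$. Therefore
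$$\partial_\theta^2\log D=-\mathrm{tr}\{(N^{-1}\partial_\theta N)^2\}\ge-\|E\|_2^2\,\|N^{-1}\|_F^2 .$$
Equivalently,
$$\partial_\theta^2D\ge\frac{(\partial_\theta D)^2}{D}-2\|E\|_2^2\,\partial_xD .$$

Integrate against $e^{-x}$. Since $D$ is a polynomial, derivatives pass under the integral. By the Cauchy–Schwarz inequality, the first term on the right contributes at least $\mathcal J'^2/\mathcal J$. For the second, integration by parts gives
$$\int_0^\infty e^{-x}\partial_xD\,dx=\mathcal J-D(0,\theta)\le\mathcal J.$$
Thus $(\log\mathcal J)''\ge-2\|E\|_2^2$.

*The general case.* Suppose first that $U_1$ and $U_2$ have rank $k$. Write $U_1=S_1V_1^T$ and $U_2=V_2S_2$, where $S_1,S_2$ are invertible and $V_1,V_2$ have orthonormal columns. The function is then a constant multiple of
$$\mathbb E\det\big(S_1^{-1}A_0S_2^{-1}+V_1^TGV_2+\theta V_1^TEV_2\big)^2.$$
The square case applies, because $V_1^TGV_2$ is standard Gaussian and $\|V_1^TEV_2\|_2\le\|E\|_2$.

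For arbitrary ranks, replace $U_1$ by $[U_1,\tau I_k]$ and $U_2^T$ by $[U_2^T,\tau I_k]$. Enlarge $G$ to a standard Gaussian $(n+k)\times(p+k)$ matrix and pad $E$ with zeros. The expectation is a polynomial in $\tau$, so we may let $\tau\to0$. ∎

### B.3 Proof of Lemma 3

Let $N'$ be an independent copy of $N$, and let $D=N-N'\sim N(0,2)$. Since $g(s)=\mathbb E[e^{sN-s^2/2};\,N\in I]$, symmetry gives
$$g(s)g(-s)=e^{-s^2}\,\mathbb E[\cosh(sD);\ (N,N')\in I^2]\ge e^{-s^2}g(0)^2 .$$
This is the first claim. As $\mathbb E\cosh(sD)=e^{s^2}$, we also have
$$g(0)^2-g(s)g(-s)=\mathbb E[e^{-s^2}\cosh(sD)-1;\ (N,N')\notin I^2]\le s^2\,\mathbb E[D^2e^{|sD|};\ (N,N')\notin I^2].$$

Let $s^2L\le1$. The part of the last expectation with $|D|\le4\sqrt L$ is at most $32e^4L\{1-g(0)\}$. The rest is at most $Ce^{-L}$, by the Cauchy–Schwarz inequality. So the difference is at most $s^2u$, where $u=C_0\{L(1-g(0))+e^{-L}\}$ and $C_0\ge1$ is absolute.

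If $u\le1/8$, then $g(0)\ge1/2$, and
$$g(s)g(-s)\ge g(0)^2(1-4s^2u)\ge g(0)^2e^{-8s^2u}.$$
If $u>1/8$, the bound $g(s)g(-s)\ge g(0)^2e^{-8s^2u}$ follows from the first claim. ∎

### B.4 Proof of Lemma 4

Let $|J|=j$. For unit vectors $u,v$, the variable $u^TY_Jv$ is centered Gaussian with variance at most one. Using $1/4$-nets of the two spheres gives
$$\mathbb P(\|Y_J\|_2>2x)\le9^{n+j}e^{-x^2/2}.$$
Take $x^2/2=4n+5j\log(ep/j)$. Sum over the at most $(ep/j)^j$ sets of size $j$, and then over $j\ge1$. The total is at most $e^{-n}\sum_{j\ge1}e^{-j}\le e^{-n}$. ∎
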